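# The Worst-Case Price of Recourse under Monotone Voting, via a Polynomial Bound on Geodesic Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Under model multiplicity, the predictions of competing models are usually aggregated by a vote, and recourse is considered afterwards. Jiang, Rago, Leofante and Toni argued that prediction and recourse should instead be decided together. We prove that no choice of monotone voting rule can replace this. Consider any deterministic monotone rule that aggregates only binary predictions and tolerates $t$ dissenting models. We exhibit linear models with two features for which the ensemble's cheapest counterfactual explanation costs, in Euclidean distance, $\Omega((t/\log t)^{1/5})$ times that of every member, however many models are used. In contrast, with two features and at least $6t+1$ linear models, a method that inspects the explanations has the same tolerance and loses a factor of at most $2$.

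The proof shows that the relevant quantity is the geodesic instability of Dolev and Rajsbaum, from distributed computing. Fernandes and Stein conjectured that every $t$-tolerant Boolean function has instability at least $2t+1$. To our knowledge, only a constant lower bound independent of the number of voters was known. Our main theorem gives $\Omega((t/\log t)^{1/5})$ for all such functions, monotone or not. We obtain the exact value $2t+1$ for rules that respect a preference order over the models. The general linear bound remains open.

## 1. Introduction

Model multiplicity (MM) arises when several models perform equally well on a task but disagree on individual inputs [1, 2]. Suppose that a bank holds three linear models, takes their majority vote, and rejects an applicant $\mathbf x$. Each model offers a *counterfactual explanation* (CE), i.e., a change to $\mathbf x$ that it would accept, at cost $1$. If the three changes point in directions $120^\circ$ apart, then the cheapest change accepted by the majority costs $2$. The vote protects the bank against one faulty model, and the applicant pays for this protection.

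Jiang et al. [3] introduced *recourse-aware ensembling* to address such problems. Their thesis is that the CEs of the individual models should inform the aggregation itself. They support it by showing that two extensions of majority vote lack desirable properties that their argumentative method enjoys. This leaves a basic question: is the fault with majority vote, or with voting? A bank could use weights, nested committees, a chair who can be overruled, or any other monotone function of the votes, and it could train as many models as it likes. Might one of these rules be robust to faulty models and keep recourse cheap?

We show that, in the worst case, none is. We work with binary labels, linear models and Euclidean costs. The *price* of an ensembling method is the worst ratio between its cost of recourse and that of its most demanding member. A method is *$t$-tolerant* if it follows the other models whenever at most $t$ dissent. After reviewing related work (Section 2) and preliminaries (Section 3), we prove the following.

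- With two features, the price of a monotone voting rule is either infinite or equal to $2/\pi$ times its *geodesic instability*, up to an additive constant. The instability is the largest number of times the outcome can change while each voter changes its vote at most once (Section 4.3).
- Among $t$-tolerant monotone rules that respect a preference order over the models, the least price with two features is exactly $1/\sin(\pi/(4t+2))$ (Section 4.4).
- **Every $t$-tolerant Boolean function has instability $\Omega((t/\log t)^{1/5})$, independently of the number of voters** (Section 5). This is our main theorem. It establishes the conjecture of Fernandes and Stein [4] up to a polynomial.
- Consequently, in a monotone rule of price at most $C\ge2$, some $O(C^5\log C)$ models can together overrule all the others (Section 5.4).

For comparison, in any fixed dimension an elementary method that looks at the CEs has price at most $2$ for every $t$, given enough models (Section 4.2). Thus the advantage of recourse-aware ensembling over monotone voting is unbounded. We discuss limitations in Section 6.

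## 2. Related Work

**Counterfactual Explanations and MM.** Ensembling is a standard response to MM [1, 5]. Pawelczyk et al. [6] study the cost and validity of CEs across competing models. Algorithms for CEs that are valid on a given set of models appear in [7, 8, 9]. The closest work is [3], which chooses models and CEs together. These works analyse particular methods or given sets of models, whereas our lower bound concerns all monotone voting rules.

**Long-Lived Consensus.** Dolev and Rajsbaum [10] asked for the least instability of a $t$-tolerant function of $m$ bits. They showed that it is at most $2t+1$, and that it equals $3$ for $t=1$. Fernandes and Stein [4] conjectured that it always equals $2t+1$. For $t\ge1$ they proved the lower bound

$$\Big\lfloor \frac{t-1}{m-2t}\Big\rfloor+\Big\lceil \frac{t-1}{m-2t}\Big\rceil+3,$$

with improvements when $m$ is very close to $2t$. This expression is at most $4$ once $m\ge 3t$. We know of no earlier bound that tends to infinity with $t$ uniformly in $m$.

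**Boolean Functions.** Counting edges along geodesics that use the coordinates in a fixed order is a known technique; see Leader and Long [11]. Our notion of disturbance is a variant of the influence of a coalition [12]. Our main tool is the antipodal routing lemma from Turturean's proof of the Aaronson–Ambainis conjecture, as presented by Blanc, Docter, Strassle and Tan [13]. Its proof by determinants generalises Reimer's butterfly lemma [14]. Lemma 3 below is a form of it in which the routing is a permutation. We include a proof but claim no credit for the lemma. Our new step is to iterate it in a measure-preserving way, so that a walk can cross a decision boundary many times without reusing a coordinate.

## 3. Preliminaries

A *model* is a map $M:\mathbb R^d\to\{0,1\}$. A *CE* for an input $\mathbf x$ is a point $\mathbf c$ with $M(\mathbf c)\ne M(\mathbf x)$. The *cost of recourse* is

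$$\operatorname{cost}_M(\mathbf x)=\inf\{\|\mathbf c-\mathbf x\|_2 : M(\mathbf c)\neq M(\mathbf x)\},$$

which is infinite if there is no CE. A model is *linear* if $M^{-1}(1)$ is an open or closed half-space. Its *normal* is the unit vector pointing perpendicularly into this half-space.

The predictions of $m$ models form a point of the cube $Q=\{0,1\}^m$. We write $y\oplus R$ for $y$ with the coordinates in $R$ flipped, $\bar y$ for $y$ with all coordinates flipped, and $\operatorname{dist}$ for Hamming distance. The *subcube* $[y,z]$ consists of the points that agree with $y$ and $z$ wherever these agree. Its *free* coordinates are those on which $y$ and $z$ differ.

A sequence $z^0,\dots,z^n$ in $Q$ is a *geodesic* if every coordinate changes at most once along it. For $f:Q\to\{0,1\}$, a *jump* is an index $j$ with $f(z^{j-1})\neq f(z^j)$. The *instability* $\operatorname{inst}(f)$ is the largest number of jumps on a geodesic. Without losing jumps, any geodesic can be refined to flip one coordinate at a time and extended to end at $\overline{z^0}$. Our definition therefore agrees with that of [4].

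The function $f$ is:

- *monotone* if $y\le z$ implies $f(y)\le f(z)$;
- *self-dual* if $f(\bar y)\ne f(y)$ for all $y$;
- *$t$-tolerant* if $f(y)=0$ whenever $y$ has at most $t$ ones, and $f(y)=1$ whenever $y$ has at most $t$ zeros.

The last condition requires $m\ge2t+1$.

## 4. Recourse under Voting

### 4.1. Problem Statement and Desirable Properties

An *ensembling method* assigns a model $F$ to each list of linear models $M_1,\dots,M_m$. Our first requirement is that a few faulty models cannot overturn the rest.

**Definition 1.** A method is *$t$-tolerant* iff $F(\mathbf x)=\ell$ whenever all but at most $t$ of the models predict $\ell$ at $\mathbf x$.

The second requirement is that recourse stays affordable. A user who acts on a CE is assessed by $F$ again, so the CE must change the prediction of $F$. We allow it to be any point, which only strengthens our lower bounds.

**Definition 2.** Let $r(\mathbf x)=\max_i\operatorname{cost}_{M_i}(\mathbf x)$. The *price* of a method in dimension $d$ is the supremum of $\operatorname{cost}_F(\mathbf x)/r(\mathbf x)$ over all lists of $m$ linear models on $\mathbb R^d$ and all $\mathbf x$ with $r(\mathbf x)>0$.

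Next, we formalise the methods that look only at predictions.

**Definition 3.** A *voting rule* is a non-constant monotone function $f:Q\to\{0,1\}$. It defines the method $F(\mathbf x)=f(M_1(\mathbf x),\dots,M_m(\mathbf x))$, whose price we denote by $\operatorname{price}_d(f)$.

Since models may ignore features, $\operatorname{price}_d(f)\ge\operatorname{price}_2(f)$ for $d\ge2$.

A set $W$ of indices is *decisive* for $f$ if, for both labels $\ell$, we have $f(y)=\ell$ whenever $y_i=\ell$ for all $i\in W$. For a self-dual voting rule, this holds iff $f$ equals $1$ on the indicator vector of $W$. All our upper bounds come from the following observation.

**Lemma 1.** *Let $W$ be decisive for $f$, and let $\mathbf w_i$ be the normal of $M_i$. If a unit vector $\mathbf u$ satisfies $\langle \mathbf w_i,\mathbf u\rangle\ge\beta>0$ for all $i\in W$, then $\operatorname{cost}_F(\mathbf x)\le r(\mathbf x)/\beta$ for all $\mathbf x$.*

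*Proof.* For $\lambda>r(\mathbf x)/\beta$, all models in $W$ predict $1$ at $\mathbf x+\lambda\mathbf u$ and $0$ at $\mathbf x-\lambda\mathbf u$. One of these two points is therefore a CE for $F$. ∎

### 4.2. Selecting Models by Their Explanations

The direction of cheapest recourse for a linear model reveals its normal. A recourse-aware method can therefore select models whose explanations are compatible, in the spirit of [3]. Let $N_d$ be the least number of closed caps of angular radius $\pi/3$ that cover the unit sphere of $\mathbb R^d$, so that $N_2=3$.

**Proposition 1.** *If $m\ge 2tN_d+1$, then some $t$-tolerant method has price at most $2$ in dimension $d$.*

*Proof.* One cap of the cover contains the normals of at least $2t+1$ models. Let $F$ be the majority vote of $2t+1$ of them. This method is $t$-tolerant. Lemma 1 applies to the selected models, with $\mathbf u$ the centre of the cap and $\beta=1/2$. ∎

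The resulting CE is valid for every selected model, although it need not be one of their own CEs.

### 4.3. Price and Instability

A voting rule cannot adapt to the normals. In the plane, its price is governed by its instability.

**Theorem 1.** *Let $f$ be a voting rule and $A=\operatorname{inst}(f)$. If $f$ is not self-dual, then $\operatorname{price}_2(f)=\infty$. If it is self-dual, then*

$$\frac{1}{\sin(\pi/(2A))}\le \operatorname{price}_2(f)\le\frac1{\sin(\pi/(2A+4))}.$$

*In particular, $\operatorname{price}_2(f)\ge 2A/\pi$ in both cases.*

*Proof.* Suppose that $f(y)=f(\bar y)=0$; the case of label $1$ is symmetric. Let model $i$ predict $1$ iff $x_1>1$ when $y_i=1$, and iff $x_1<-1$ when $y_i=0$. The votes are always $y$, $\bar y$ or all zeros. Thus $F$ is constant and the price is infinite.

Now let $f$ be self-dual. Some geodesic from a point to its complement has $A$ jumps. Its ends have different values, so $A$ is odd.

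Let us prove the lower bound. After discarding points and possibly reversing this geodesic, we have $z^0,\dots,z^A=\overline{z^0}$ with $f(z^j)=j\bmod 2$. Setting $z^{j+A}=\overline{z^j}$ gives a cyclic sequence of length $2A$, still with $f(z^j)=j\bmod2$. Each coordinate $i$ equals $1$ at exactly $A$ cyclically consecutive indices. Let $j(i)$ be the middle one.

Let $\mathbf u_j$ be the unit vector at angle $j\pi/A$, and put $M_i(\mathbf c)=1$ iff $\langle\mathbf u_{j(i)},\mathbf c\rangle>1$. Then $F(\mathbf 0)=0$ and $r(\mathbf 0)=1$. Consider any $\mathbf c\ne\mathbf 0$ with $\|\mathbf c\|\le1/\sin(\pi/(2A))$. Its direction is within $\pi/A$ of $\mathbf u_j$ for some even $j$.

If $z^j_i=0$, then $j$ and $j(i)$ are at cyclic distance at least $(A+1)/2$. The angle between $\mathbf c$ and $\mathbf u_{j(i)}$ is then at least $\pi/2-\pi/(2A)$, so $M_i(\mathbf c)=0$. Hence the vote vector at $\mathbf c$ is at most $z^j$, and monotonicity gives $F(\mathbf c)=0$.

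Let us prove the upper bound. Fix the models and put $\gamma=\pi/(A+2)$. If the normals in some half-open arc $[\theta,\theta+\pi-\gamma)$ form a decisive set, then Lemma 1 applies with $\beta=\sin(\gamma/2)$, as required.

Otherwise, identify each such arc with the indicator vector of the normals it contains. Then $f=0$ on arcs of length $\pi-\gamma$ and, by self-duality, $f=1$ on their complements, of length $\pi+\gamma$. Start from $[0,\pi-\gamma)$ and advance its front and rear ends alternately by $2\gamma$, making $A+1$ moves in all. Every move is a jump. The rear end sweeps $[0,\pi-\gamma)$ and the front end sweeps the disjoint arc $[\pi-\gamma,2\pi-2\gamma)$. The sequence is therefore a geodesic with $A+1$ jumps, a contradiction. ∎

**Example 1.** The majority of three votes has three jumps on the geodesic $010,\,110,\,100,\,101$. The construction above turns this geodesic into the loan example of Section 1.

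### 4.4. Rules That Respect a Model Preference

As in [3], users may rank the models. Number them from most to least preferred.

**Definition 4.** A voting rule *respects the preference* iff moving a vote for label $1$ to a more preferred model never lowers the outcome. That is, $f(y\oplus\{i,j\})\ge f(y)$ whenever $i<j$, $y_i=0$ and $y_j=1$.

Every weighted vote with non-negative weights respects the order of its weights. For this class, the conjecture of [4] has a short proof.

**Theorem 2.** *Every $t$-tolerant voting rule $f$ that respects the preference satisfies $\operatorname{inst}(f)\ge2t+1$. The least value of $\operatorname{price}_2$ among these rules is $1/\sin(\pi/(4t+2))$. It is attained by the majority vote of the $2t+1$ most preferred models.*

*Proof.* Set the first $2t$ coordinates to $0,1,0,1,\dots,0,1$, and switch the others from $0$ to $1$ one at a time. By tolerance, $f$ starts at $0$ and ends at $1$. Hence some step $z^0,z^1$ has $f(z^0)=0$ and $f(z^1)=1$.

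From $z^1$, flip the coordinates $2t,2t-1,\dots,1$ in this order, obtaining a geodesic $z^0,\dots,z^{2t+1}$. The point $z^{j+2}$ arises from $z^j$ by moving a one to a less preferred model if $j$ is even, and to a more preferred model if $j$ is odd. By induction $f(z^j)=j\bmod 2$, so there are $2t+1$ jumps. Theorem 1 gives the lower bound on the price.

For the majority of $2t+1$ models, order their normals around the circle. The arcs from each normal to the $t$-th next one have total length $2\pi t$. One of them thus has length at most $\pi-\pi/(2t+1)$, and it contains $t+1$ normals. Lemma 1 gives the matching upper bound. ∎

This argument always has a more powerful voter available to undo the last jump. In a general rule, the relative power of two voters depends on the other votes, and a different approach is needed. Table 1 summarises the results so far, together with the bound proved next.

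| $t$-tolerant methods | Least price with two features |
|---|---|
| Voting rules respecting a preference | exactly $1/\sin(\pi/(4t+2))$ |
| All voting rules | $\Omega((t/\log t)^{1/5})$ and $O(t)$ |
| Methods that may use the CEs, for $m\ge6t+1$ | at most $2$ |

*Table 1: Worst-case price of recourse for linear models and Euclidean costs.*

## 5. A Polynomial Lower Bound on Instability

In Sections 5.1 to 5.3, functions need not be monotone or self-dual.

The difficulty in building a geodesic with many jumps is that each jump uses up coordinates, and the used coordinates may be the very ones needed for the next jump. We first show how to move around them. It follows that a balanced function of low instability is sensitive to some small set of coordinates. We then fix such sets repeatedly, using tolerance to restore the balance each time, and show that low instability does not allow this to continue for long.

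### 5.1. Routing around Used Coordinates

Let $\mu_p$ be the distribution on $Q$ whose coordinates independently equal $1$ with probability $p$. For a subset $S$ of a subcube $C$, let $\partial S$ be the number of edges of $C$ with exactly one end in $S$.

**Lemma 2.** *Let $g:Q\to\{0,1\}$ satisfy $\operatorname{inst}(g)\le A$.*

*(a) In every subcube $C$, the sets $S_\ell=C\cap g^{-1}(\ell)$ satisfy $\partial S_0+\partial S_1\le A|C|$.*

*(b) The probability $\mu_p(g=1)$ is an $(A/2)$-Lipschitz function of $\theta=\ln(p/(1-p))$.*

*Proof.* (a) Start at a uniform point of $C$ and flip the free coordinates in a fixed order. Each point of this geodesic is uniform on $C$. Its expected number of jumps is therefore $(\partial S_0+\partial S_1)/|C|$, and this is at most $A$.

(b) Let $I_i$ be the probability under $\mu_p$ that flipping coordinate $i$ changes $g$. Differentiating with respect to the bias of each coordinate, and using $dp/d\theta=p(1-p)$, gives

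$$\Big|\frac{d}{d\theta}\mu_p(g=1)\Big|\le p(1-p)\sum_iI_i.$$

Now draw a point from $\mu_p$ and resample each coordinate once, in order. This is a geodesic with $2p(1-p)\sum_iI_i$ jumps in expectation, so that quantity is at most $A$. ∎

The next lemma is the routing lemma discussed in Section 2. It sends each point of $S$ to a point of $S$ that is, on average, close to its antipode, while forcing prescribed coordinates to be flipped.

**Lemma 3** (after [13]). *Let $C$ be a subcube with set of free coordinates $D$, and write $y^*=y\oplus D$ for $y\in C$. Let $S\subseteq C$. For each $y\in S$, let $T_y\subseteq D$ satisfy $[y,y\oplus T_y]\subseteq S$. Then there is a permutation $\sigma$ of $S$ such that each $\sigma(y)$ agrees with $y^*$ on $T_y$, and*

$$\sum_{y\in S}\operatorname{dist}(\sigma(y),y^*)\le\partial S.$$

*Proof.* We may assume $S\neq\emptyset$. Let $e_i$ be the number of edges inside $S$ in direction $i$, and let $e=\sum_i e_i$. Then $2e=|D||S|-\partial S$.

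Take variables $s_i$ for $i\in D$, and define the $S\times S$ matrix

$$U(y,z)=\prod_{i:\,y_i\ne z_i}s_i .$$

If $y$ and $y\oplus\{i\}$ both lie in $S$, then the sum of their rows is divisible by $1+s_i$ and the difference by $1-s_i$. The edges in direction $i$ are disjoint, so $(1-s_i^2)^{e_i}$ divides $\det U$ over the rationals. These divisors are pairwise coprime, so their product divides $\det U$. Moreover, $\det U=1$ when all the variables vanish.

Now set every $s_i$ equal to $s$. Then $\det U$ is a non-zero polynomial divisible by $(1-s^2)^e$, and so it has degree at least $2e$.

Define a second $S\times S$ matrix by $N(y,y\oplus R)=(-1/s)^{|R|}$ for $R\subseteq T_y$, with all other entries zero. The hypothesis ensures that all these columns exist. As $s\to\infty$, the matrix $N$ tends to the identity. Hence $|\det(NU)|\ge c\,s^{2e}$ for some $c>0$ and all large $s$.

The entry

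$$(NU)(y,z)=\sum_{R\subseteq T_y}(-1/s)^{|R|}s^{\operatorname{dist}(y\oplus R,\,z)}$$

factorises over the coordinates. A coordinate $i\in T_y$ contributes $1-s/s=0$ if $z_i=y_i$, and $s-1/s$ otherwise. Thus

$$(NU)(y,z)=\begin{cases}(1-s^{-2})^{|T_y|}\,s^{\operatorname{dist}(y,z)}&\text{if $z$ agrees with $y^*$ on $T_y$,}\\[2pt] 0&\text{otherwise.}\end{cases}$$

In the expansion of $\det(NU)$ over permutations, some non-zero term must grow at least as fast as $s^{2e}$. Its permutation $\sigma$ has the required agreement and satisfies $\sum_y\operatorname{dist}(y,\sigma(y))\ge2e$. The claim follows from $\operatorname{dist}(\sigma(y),y^*)=|D|-\operatorname{dist}(y,\sigma(y))$. ∎

### 5.2. Balanced Functions Can Be Disturbed

An *assignment* $\alpha$ fixes the values of a set of $|\alpha|$ coordinates. We write $y^\alpha$ for the result of overwriting $y$ with these values.

**Definition 5.** An assignment $\alpha$ *disturbs* $g$ at $y$ iff $g$ is not constant on $[y,y^\alpha]$.

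**Proposition 2.** *Let $A\ge1$ be an integer, let $\operatorname{inst}(g)\le A$, and suppose that $\frac14\le\mu_p(g=1)\le\frac34$. Then some assignment $\alpha$ with $|\alpha|\le64A^2$ disturbs $g$ at $y\sim\mu_p$ with probability at least $1/(64A)$.*

*Proof.* Suppose not, and put $n=8A$. We construct a random sequence $z^0,\dots,z^n$ that is usually a geodesic and has too many jumps.

Alongside $z^j$ we keep a record $h^j\in Q^j$, with the following invariant:

> The pair $(z^j,h^j)$ consists of $j+1$ independent samples from $\mu_p$, and it determines $z^0,\dots,z^j$.

We start with $z^0\sim\mu_p$ and the empty record.

*One step.* Let $T^j$ be the set of coordinates that have changed along $z^0,\dots,z^j$. Let $\alpha^j$ assign to them their values in $z^j$. Both are functions of $(z^j,h^j)$. Draw $y\sim\mu_p$ independently of everything so far.

Partition the possible triples $(z^j,h^j,y)$ into classes according to the record $h^j$ and the subcube $C=[z^j,y]$. Fix one class, and let $D$ be the set of free coordinates of $C$. The triples in the class are indexed by $y\in C$, with $z^j=y^*$. They are equally likely, since $\mu_p(y)\mu_p(y^*)$ depends only on $C$. Within the class, $T^j$ and $\alpha^j$ are functions of $y$.

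Put $T_y=\emptyset$ if $\alpha^j$ disturbs $g$ at $y$, and $T_y=T^j\cap D$ otherwise. Since $y^{\alpha^j}=y\oplus(T^j\cap D)$, the function $g$ is constant on $[y,y\oplus T_y]$ in both cases. Apply Lemma 3 to $C\cap g^{-1}(0)$ and to $C\cap g^{-1}(1)$. Together these give a permutation $\sigma$ of $C$ that preserves $g$. Define

$$z^{j+1}=\sigma(y),\qquad h^{j+1}=\big(h^j,\sigma(y)^*\big).$$

This map permutes the triples in each class. It therefore preserves their distribution and is invertible, so the invariant is maintained.

*Properties of the step.*

1. We have $g(z^{j+1})=g(y)$. Since $z^j$ and $y$ are independent samples from $\mu_p$, the step is a jump with probability at least $2\cdot\frac14\cdot\frac34=\frac38$.
2. By Lemma 3 and Lemma 2(a), the average of $\operatorname{dist}(z^{j+1},z^j)$ over each class is at most $A$. Hence $\mathbb E|T^n|\le nA$.
3. If $\alpha^j$ does not disturb $g$ at $y$, then $z^{j+1}$ agrees with $z^j$ on $T^j$. On $T^j\cap D$ this follows from Lemma 3, and outside $D$ it holds because both points lie in $C$.

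*Counting jumps.* By property 3, the sequence is a geodesic unless a disturbance occurs at some step. By property 2 and Markov's inequality,

$$\Pr\big[|T^n|>64A^2\big]\le \frac{nA}{64A^2}=\frac18.$$

At each step, $y$ is independent of $\alpha^j$. By our assumption, the probability that $|T^j|\le64A^2$ and a disturbance occurs is less than $1/(64A)$. So the sequence fails to be a geodesic with probability less than $\frac18+\frac{n}{64A}=\frac14$.

A geodesic has at most $A$ jumps, and the sequence always has at most $n$. Its expected number of jumps is therefore less than $A+n/4=3A$. By property 1 it is at least $3n/8=3A$, a contradiction. ∎

### 5.3. From Disturbance to Instability

We can now prove our main result.

**Theorem 3.** *For all $t\ge1$ and $m\ge2t+1$, every $t$-tolerant function $f:\{0,1\}^m\to\{0,1\}$ satisfies*

$$\operatorname{inst}(f)\ge\frac1{10}\left(\frac{t}{6+\ln t}\right)^{1/5}.$$

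*Proof.* Let $A=\operatorname{inst}(f)\ge1$. We may assume $A\le t$.

For an assignment $\rho$, put $f_\rho(y)=f(y^\rho)$. Overwriting every point of a geodesic with $\rho$ gives a geodesic, so $\operatorname{inst}(f_\rho)\le A$.

Call $p$ a *grid value* if $\ln(p/(1-p))$ is an integer multiple of $1/(2A)$. If $|\rho|\le t$, then tolerance implies that $\mu_p(f_\rho=1)$ equals $0$ at $p=0$ and $1$ at $p=1$. It therefore equals $\frac12$ somewhere in between. By Lemma 2(b), it lies in $[\frac38,\frac58]$ at some grid value.

*Phases.* A phase starts from an assignment $\rho$ with $|\rho|\le t$ and chooses such a grid value $p$. Keeping $p$ fixed, it repeatedly applies Proposition 2 to the current restriction of $f$, and adds the resulting $\alpha$ to the current assignment. We take $\alpha$ to avoid the coordinates already fixed, which is possible because the restriction ignores them. The phase stops after $8A$ additions, or as soon as the probability of label $1$ leaves $[\frac14,\frac34]$. Its final assignment $\rho'$ fixes at most $512A^3$ new coordinates.

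Let $X(y)\le A$ be the largest number of jumps of $f$ on a geodesic from $y^\rho$ to $y^{\rho'}$. We claim that

$$\mathbb E_{y\sim\mu_p}X(y)\ge\tfrac18. \tag{1}$$

Whenever an added assignment disturbs the current restriction at $y$, the corresponding overwrite can be carried out along a geodesic with at least one jump. The added assignments use disjoint coordinates, so these geodesics concatenate to a geodesic. If there were $8A$ additions, the expected number of jumps is at least $8A/(64A)=\frac18$. Otherwise the probability of label $1$ has moved by more than $\frac18$. Then $f(y^\rho)\ne f(y^{\rho'})$ with probability more than $\frac18$. This proves (1).

Starting from the empty assignment, run $K=\lfloor t/(512A^3)\rfloor$ phases. We obtain assignments $\rho_0\subseteq\dots\subseteq\rho_K$ with $|\rho_K|\le t$, grid values $p_1,\dots,p_K$, and functions $X_1,\dots,X_K$ satisfying (1).

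*Joining phases.* Put $\delta=1/(16At)$. Suppose that $k_1<\dots<k_q$, and that $p_{k_1},\dots,p_{k_q}$ is weakly monotone and lies in an interval $J$ of length $\delta$. We claim that

$$q\le16A. \tag{2}$$

Draw independent uniform numbers $\xi_i\in[0,1]$, and define $y(p)_i=1$ iff $\xi_i<p$. Then $y(p)\sim\mu_p$. Let $E$ be the event that $\xi_i\notin J$ for every coordinate $i$ fixed by $\rho_K$. It fails with probability at most $t\delta=1/(16A)$.

For $k=k_1,\dots,k_q$ in turn, list the two points

$$y(p_k)^{\rho_{k-1}},\qquad y(p_k)^{\rho_k}.$$

On $E$, this list is a geodesic. A coordinate not fixed by $\rho_K$ changes at most once, because the values $p_k$ are monotone. A coordinate fixed by $\rho_K$ is constant until it is overwritten, and constant afterwards.

Inserting a geodesic between two consecutive points of a geodesic gives a geodesic. Hence, on $E$, the sum of $X_k(y(p_k))$ over the chosen phases is at most $A$. By (1) and $X_k\le A$, each of these phases satisfies

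$$\mathbb E\big[X_k(y(p_k))\,\mathbf 1_E\big]\ge\frac18-\frac{A}{16A}=\frac1{16}.$$

Summing gives (2).

*Counting phases.* By the Erdős–Szekeres theorem [15], any sequence of more than $L^2$ real numbers has a weakly monotone subsequence of length $L+1$. So by (2), at most $(16A)^2$ phases have $p_k\le\delta$, and at most $(16A)^2$ have $p_k\ge1-\delta$.

There are at most $4A\ln(1/\delta)+1$ grid values in $(\delta,1-\delta)$. By (2), each is used at most $16A$ times. Since $1\le A\le t$,

$$K+1\le512A^2+16A\big(4A\ln(16At)+1\big)+1\le128A^2(6+\ln t).$$

Therefore

$$t<512A^3(K+1)\le2^{16}A^5(6+\ln t),$$

and the theorem follows from $2^{16}<10^5$. ∎

### 5.4. Consequences for Recourse

We can now answer the question of Section 1.

**Theorem 4.** *For every $t\ge1$, every $d\ge2$ and any number of models, every $t$-tolerant monotone voting rule $f$ satisfies*

$$\operatorname{price}_d(f)\ge\frac1{16}\left(\frac t{6+\ln t}\right)^{1/5}.$$

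*Proof.* By Theorem 1, $\operatorname{price}_d(f)\ge 2\operatorname{inst}(f)/\pi$. Apply Theorem 3 and note that $5\pi<16$. ∎

Together with Proposition 1, this gives an unbounded gap between monotone voting and recourse-aware ensembling in every fixed dimension $d\ge2$. It also limits the accuracy that a voting rule with cheap recourse can gain from having more models.

**Corollary 1.** *Let $d\ge2$ and $C\ge2$. Every monotone voting rule with $\operatorname{price}_d(f)\le C$ has a decisive set of $k=O(C^5\log C)$ models. If the models err independently at an input, each with probability $\eta$, then the ensemble errs there with probability at least $\eta^k$, regardless of $m$.*

*Proof.* By Theorem 1, $f$ is self-dual and $\operatorname{inst}(f)\le\pi C/2$. Let $k$ be the size of a smallest decisive set. By self-duality, $f$ is $(k-1)$-tolerant. If $k\ge2$, Theorem 3 gives

$$\frac{k-1}{6+\ln(k-1)}\le(5\pi C)^5,$$

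so $k=O(C^5\log C)$. The ensemble errs whenever all members of this set do. ∎

## 6. Conclusions and Future Work

We have shown that the difficulty identified in [3] extends beyond majority vote. For linear models with just two features, every deterministic monotone voting rule has a worst-case price of recourse that grows at least polynomially with its fault tolerance. With enough models, selecting them by their explanations avoids this growth. The underlying theorem is a polynomial lower bound for the problem of Dolev and Rajsbaum, valid for all tolerant Boolean functions and any number of voters.

These results have limitations. We have not proved the linear bound conjectured in [4], except for rules that respect a preference order. We do not expect the exponent $1/5$ to be optimal, and the constants make Theorem 3 an asymptotic statement. The price is a worst case over models and inputs, so it does not describe typical datasets. Our lower bounds carry over to any model class containing the linear models, but our upper bounds use linearity.

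The main open problem is to close the gap in Table 1. By Theorem 1, the conjecture of [4] would imply that the majority of $2t+1$ models has the least price in the plane among all $t$-tolerant voting rules. It would also be interesting to determine the price of non-monotone rules, to which Theorem 3 applies but Theorem 1 does not.
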